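# The Exact Expert-Count Exponent for Specialization in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Duy et al. analyze a top-1 mixture of $M$ cubic MLP experts, trained on clustered data from initialization scale $\sigma_0$. They guarantee that the mixture generalizes and that every expert specializes for $M$ up to about $\sigma_0^{-0.075}$, and they ask whether such a limit is necessary. We show that, with their router learning rate, the best possible exponent in this guarantee is $4/5$. For polynomial sample sizes and inverse-polynomial step sizes at most $\sigma_0$, all of its conclusions hold up to $M=\sigma_0^{-4/5+\nu}$, for any fixed $\nu>0$. Conversely, for each $\mu\in(4/5,5/6]$ we construct a two-cluster instance on which the guarantee fails at $M\approx\sigma_0^{-\mu}$, given a step size in $[\sigma_0^{3/2},\sigma_0^{5/4}]$ and a sufficiently large training set. On this instance, polynomially many experts misclassify half of each cluster at every iteration up to any prescribed horizon. The router collapses to one expert per cluster, and the mixture itself reaches zero test error.

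## Introduction

A sparse Mixture-of-Experts (MoE) layer holds many expert networks and lets a learned router call only a few of them per input (Shazeer et al. 2017; Fedus, Zoph, and Shazeer 2022). Adding experts is therefore cheap. It is natural to ask how many can be added before some of them fail to learn anything useful.

Chen et al. (2022) proved that, on clustered data, a slowly growing number of convolutional experts all specialize. Duy et al. carried the analysis over to MLP experts and allowed $M$ to reach $\Theta(\sigma_0^{-0.075})$. They name the necessity of an upper limit as their central open problem. A proof of necessity must rule out every stopping time, so it has to follow the router long after routing stops being balanced.

Our contributions are the following.

(i) We raise the exponent from $0.075$ to any value below $4/5$, under mild restrictions on the sample size and step size (Theorem 1).

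(ii) We construct instances showing that no exponent above $4/5$ is possible. The construction needs a large training set and a step size in a stated range (Theorem 2).

(iii) On those instances we identify the cause of the failure. The router collapses despite gradient normalization, and it cuts off the data of experts that have not yet chosen a cluster.

## Related Work

**Specialization in MoE Models.** The data model, the algorithm, and the split into an exploration stage and a router learning stage come from Chen et al. (2022). Duy et al. is the closest work, and theirs is the largest expert count we know of for which every expert is shown to specialize in this model. From them we take the observation that the smallest initial gap among $M$ experts has relative size about $1/M$. Both papers use the comparison of quadratically growing sequences of Allen-Zhu and Li (2020), and our Lemmas 8 and 9 are variants of it. Kawata et al. (2025) treat clustered regression with staged training. Liao and Kyrillidis (2025) treat soft routing in a student-teacher model, also by exploiting initial gaps.

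**Router Collapse.** Self-reinforcing load imbalance was described by Eigen, Ranzato, and Sutskever (2013) and by Shazeer et al. (2017). Chen et al. (2022) normalize the expert gradients in order to remove it. Concentration of routing has recently been analyzed in reduced models: a two-expert bifurcation model (Kiselev 2026), replicator dynamics (Li et al. 2026), and softmax flows with fixed or freely trainable outputs (Xu, Deng, and Zeng 2026). We prove collapse for jointly trained experts under noisy top-1 routing, and use its timing to locate the threshold.

## Preliminaries

### Data distribution

Fix constants $K\ge2$ and $P\ge3$, and orthonormal vectors $\mathbf v_1,\mathbf c_1,\dots,\mathbf v_K,\mathbf c_K\in\mathbb R^d$.

**Definition 1** (Chen et al. 2022). Draw independently a uniform pair $k\ne k'$, uniform signs $y,\varepsilon$, and amplitudes $\alpha,\beta,\gamma$ whose laws are supported between two positive constants. The input $\mathbf x\in(\mathbb R^d)^P$ consists of the following patches, in uniformly random order:

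- the feature signal $y\alpha\mathbf v_k$;
- the cluster center $\beta\mathbf c_k$;
- the feature noise $\varepsilon\gamma\mathbf v_{k'}$;
- $P-3$ independent noise patches from $N(0,\sigma_p^2\mathbf I_d/d)$, with $\sigma_p$ constant.

The label is $y$, and the example belongs to cluster $\Omega_k$.

### MoE with MLP Experts

Following Duy et al., the experts and gate scores are
$$f_m(\mathbf x)=\sum_{j\in[J]}\sum_{p\in[P]}\langle\mathbf w_{m,j,p},\mathbf x^{(p)}\rangle^3,\qquad h_m(\mathbf x)=\sum_{p\in[P]}\langle\boldsymbol\theta_{m,p},\mathbf x^{(p)}\rangle .$$
Let $\pi$ be the softmax of $h$. The mixture predicts $F(\mathbf x)=\pi_m(\mathbf x)f_m(\mathbf x)$, where $m=\arg\max_l h_l(\mathbf x)$.

### Training Algorithm

The router starts at zero. For each $(m,j)$, one draw from $N(0,\sigma_0^2\mathbf I_d)$ initializes $\mathbf w_{m,j,p}$ for all $p$.

At each iteration, training example $i\in[n]$ goes to the expert $m_i$ that maximizes $h_m(\mathbf x_i)$ plus a fresh independent $\mathrm{Unif}[0,1]$ perturbation. The loss is
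$$\frac1n\sum_i\log\big(1+e^{-y_i\pi_{m_i}(\mathbf x_i)f_{m_i}(\mathbf x_i)}\big).$$
Each expert moves against its gradient by Frobenius distance $\eta$, and stays in place if that gradient is zero. The router takes a plain gradient step of size $\eta_r$.

Throughout, $d\to\infty$ and we keep the choices of Duy et al.:
$$\sigma_0\in[d^{-1/3},d^{-0.01}],\qquad J=\Theta(\log M\log\log d),\qquad \eta_r=\Theta(M^2)\eta .$$

## Main Results

The exponent comes from a race between the two stages, which we first describe informally. Measure time by the distance $s\approx\eta t$ that an expert has moved. An expert whose two best initial alignments differ by a relative amount $x$ chooses a cluster at $s\approx\sigma_0/x$. Thus about $M\sigma_0/s$ experts are undecided at time $s$.

Meanwhile the gate scores grow like $s^4$, and they change the routing once they reach $1/M$. This happens at $s\approx M^{-1/4}$, when about $M^{5/4}\sigma_0$ experts are still undecided.

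### Every Expert Specializes Below the Exponent 4/5

**Theorem 1.** *Fix $\nu\in(0,1/10]$. Suppose that $n=\Omega(d)$, with $n\le d^{O(1)}$ if $P>3$, that $d^{-O(1)}\le\eta\le\sigma_0$, and that*
$$\Omega(K\log K\log\log d)\le M\le\sigma_0^{-4/5+\nu}.$$
*Let $T=\lceil M\sigma_0^{1-\nu}/\eta\rceil\le\eta^{-1}$. With probability $1-o(1)$, there is a partition of $[M]$ into nonempty sets $\mathcal M_1,\dots,\mathcal M_K$ such that, after $T$ iterations:*

- *the training error is zero and the test error is $o(1)$;*
- *every $m\in\mathcal M_k$ satisfies $\mathbb P(yf_m(\mathbf x)\le0\mid\Omega_k)=o(1)$;*
- *an example from $\Omega_k$ is routed to $\mathcal M_k$ with probability $1-o(1)$.*

### Specialization Can Fail Above the Exponent 4/5

**Theorem 2.** *Fix $\mu\in(4/5,5/6]$ and $0<\nu<5\mu/4-1$. There are constants $\beta,\gamma>1$ with the following property. Take $K=2$, $P=3$, and constant amplitudes $\alpha=1,\beta,\gamma$. Let*
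$$M=\lceil\sigma_0^{-\mu}\rceil,\qquad \eta\in[\sigma_0^{3/2},\sigma_0^{5/4}],$$
*and let $T_{\max}=T_{\max}(d)$ be any finite horizon. There is $n_0(d)$ such that, for every $n\ge n_0(d)$, the following hold with probability $1-o(1)$.*

- *(Stranded experts) At least $M^{5/4}\sigma_0^{1+\nu}$ experts $m$ satisfy*
$$\mathbb P\big(yf_m(\mathbf x;\mathbf W^{(t)})\le0\mid\Omega_k\big)\ge\tfrac12\qquad\text{for both }k\text{ and all }t\le T_{\max}.$$
- *(Collapse) There are experts $m_1,m_2$ and a time $O(\eta^{-1}(\log M/M)^{1/4})$ such that, from then until $T_{\max}$, all of $\Omega_k$ goes to $m_k$ whatever the perturbations are, and the test error of $F$ is zero.*

The number of stranded experts grows like a power of $1/\sigma_0$. Apart from the bound on $M$, these instances meet every hypothesis of Theorem 1 and of the theorem of Duy et al. Hence neither theorem holds with an exponent above $4/5$, for any stopping rule.

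## Conclusion and Discussion

The guarantee that every expert specializes extends to the exponent $4/5$ and no further. Duy et al. conjectured that $\mathbb P(yf_m\le0\mid\Omega_k)=\Omega(1)$ for all large enough $M$, and interpreted this as high test error. Theorem 2 proves their inequality for polynomially many experts and both clusters, in a window of $M$ just above the threshold. It also shows that the failure of these experts need not harm the mixture.

**Future Work.** We do not prove the conjectured inequality for all larger $M$. Theorem 2 also uses large constant amplitudes and a restricted step size, and its proof gives no polynomial bound on $n_0$. Removing these restrictions remains open.

## References

Allen-Zhu, Z.; and Li, Y. 2020. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.

Chen, Z.; Deng, Y.; Wu, Y.; Gu, Q.; and Li, Y. 2022. Towards understanding the mixture-of-experts layer in deep learning. *NeurIPS*, 35.

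Duy, D. H.; Au Yeung, T. S.; Yang, J.; Cheung, K. C.; and See, S. On the impact of expert count in mixture of experts.

Eigen, D.; Ranzato, M.; and Sutskever, I. 2013. Learning factored representations in a deep mixture of experts. arXiv:1312.4314.

Fedus, W.; Zoph, B.; and Shazeer, N. 2022. Switch transformers. *JMLR*, 23(120).

Kawata, R.; Matsutani, K.; Kinoshita, Y.; Nishikawa, N.; and Suzuki, T. 2025. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. arXiv:2506.01656.

Kiselev, O. M. 2026. A minimal bifurcation model of load imbalance in a softmax mixture-of-experts router. arXiv:2605.29121.

Li, Y.; Du, M.; Fan, Z.; Tran, N. H.; and Yong, K.-T. 2026. Routing in gradient space: Balanced usage is not expert specialization. arXiv:2609.36724.

Liao, F.; and Kyrillidis, A. 2025. Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. arXiv:2510.07205.

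Shazeer, N.; et al. 2017. Outrageously large neural networks. arXiv:1701.06538.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Xu, S.; Deng, M.; and Zeng, T. 2026. Softmax routing dynamics in mixture-of-experts models: Collapse and recovery. arXiv:2610.39442.

## Proof of Main Results

### Notations

Write $\sigma=\sigma_0$ and $L=\log d$, and take $d$ large. The notation $\widetilde O$ hides powers of $L$ and constants that depend on the distribution. We write $x\pm y$ for a number within $y$ of $x$. The next iterate of $x$ is $x^+$, and $\Delta x=x^+-x$.

Let $\lambda(u)=1/(1+e^u)$ and $\varphi(u)=u\lambda(u)$. Near zero, $\varphi$ is increasing and concave, and $\varphi(u)=u/2+O(u^2)$. Let $Q_m(h)$ be the probability that expert $m$ is selected in training when the scores are $h$. Its properties are collected in Lemma 7.

Put $a_{m,j,k,p}=\langle\mathbf w_{m,j,p},\mathbf v_k\rangle$ and $b_{m,j,k,p}=\langle\mathbf w_{m,j,p},\mathbf c_k\rangle$. When the patches agree we drop $p$, and write $a_m,b_m$ for the vectors indexed by $(j,k)$. Let $\mathcal M_k$ be the set of experts whose largest initial $a$-coordinate has cluster index $k$.

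### Initialization properties

**Lemma 1.** *In the setting of either theorem, with probability $1-o(1)$, every $\mathcal M_k$ is nonempty and every expert initially satisfies:*

- *$\|a_m\|_2,\|b_m\|_2\le L\sigma$ and $\|a_m\|_\infty=O(\sqrt L\sigma)$;*
- *$\max_ja_{m,j,k}\ge2\sigma$ for each $k$;*
- *the two largest entries of $a_m$ differ by at least $\sigma/(ML^4)$.*

*Proof.* The first item follows from Gaussian tail bounds, since $J=O(L\log L)$. The second fails for some expert with probability at most $MK(0.98)^J=o(1)$. For one expert, two entries lie within $x\sigma$ of each other with probability at most $(JK)^2x\le L^3x$, which gives the third. Some $\mathcal M_k$ is empty with probability at most $K(1-1/K)^M=o(1)$. □

For Theorem 2, define
$$\bar\eta=\frac\eta{\sqrt3},\quad \kappa=\frac{\eta_r\beta^2}6,\quad s_*=\Big(\frac{4M\bar\eta}\kappa\Big)^{1/4}=\Theta(M^{-1/4}),\quad q=\sigma^{\nu/4}.$$
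Let $t_0=\lceil L^{11}\sigma/\bar\eta\rceil$ and $s_0=\bar\eta t_0$.

Call an expert *clean* if its two largest initial $a$-coordinates differ by at least $\sigma^{3/2}$. Call it *tied* if initially:

- $a_{m,1,1}$ and $a_{m,1,2}$ lie in $[L^{0.4}\sigma,2L^{0.4}\sigma]$ and differ by at most $q^3\sigma^2/s_*$;
- the absolute cubes of all other entries of $a_m$ and $b_m$ sum to at most $16J\sigma^3$.

Tied experts are not clean.

Let $\bar a_m(s)$ solve $\dot a=a^{\circ2}/\|a^{\circ2}\|_2$ from the initial $a_m$, where $a^{\circ 2}$ is the entrywise square. The flow stops if it reaches zero. Put $N_{m,k}=\|\bar a_{m,\cdot,k}(s_0)\|_3-s_0$.

**Lemma 2.** *In the setting of Theorem 2, with probability $1-o(1)$:*

*(a) There is an involution $l\mapsto l'$ of $[M]$ that swaps clean experts of $\mathcal M_1$ with clean experts of $\mathcal M_2$ and fixes the rest. It has $\widetilde O(\sigma^{0.4}M)$ fixed points.*

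*(b) At least $M^{5/4}\sigma^{1+\nu}$ experts are tied.*

*(c) Each cluster has a leader $m_k$ with $N_{m_k,k}\ge\max\{\sigma,\max_{l\ne m_k}N_{l,k}\}+\sigma/L^3$.*

*Proof.* (a) An expert fails to be clean with probability $\widetilde O(\sigma^{1/2})$. With probability $1-o(1)$, the numbers of clean experts in the two classes differ by at most $L\sqrt M$.

(b) Experts are tied independently, each with probability at least $q^3(\sigma/s_*)e^{-O(L^{0.8})}$. The mean count is at least $M^{5/4}\sigma^{1+3\nu/4+o(1)}$, which tends to infinity. Apply Chebyshev's inequality.

(c) Fix $k$. With probability at least $M^{-0.6}$, an expert has $u_0=a_{m,1,k}\ge\sigma\sqrt{\log M}$ while the fourth powers of its other $a$-coordinates sum to at most $12J\sigma^4$. Along the flow, each coordinate equals $a/(1-\vartheta a)$ for a common $\vartheta<1/u_0$, so the other coordinates at most double. The large coordinate $u$ then satisfies $ds/du\le1+96J\sigma^4/u^4$. Hence $N_{m,k}\ge u_0-32J\sigma^4/u_0^3\ge\sigma$. It follows that the events
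$$\mathcal E_m=\big\{N_{m,k}\ge\max(\sigma,\max_{l\ne m}N_{l,k}),\ \|a_m\|_2\le L\sigma\big\}$$
have probabilities summing to at least $1-o(1)$.

Let $\rho=1+L^{-3}$. The flow from $\rho a_m$ is $\rho\bar a_m(s/\rho)$. Also, $\|\bar a_{m,\cdot,k}(s)\|_3-s$ is nonincreasing, because the flow has unit speed. So replacing $a_m$ by $\rho a_m$ replaces $N_{m,k}$ by at least $\rho N_{m,k}$. This scaling maps $\mathcal E_m$ into the event that $m$ is a leader. It multiplies Gaussian measure on $\mathcal E_m$ by at least $e^{-(\rho^2-1)L^2/2}=1-o(1)$. The leader events are disjoint, so one of them occurs with probability $1-o(1)$. □

### Exploration Stage

This subsection is in the setting of Theorem 1. Put $s_T=M\sigma^{1-\nu}$, so that $s_T\le\sigma^{1/5}$ and $Ms_T^4\le\sigma^\nu$. Let $\Gamma_k(\mathbf x,y)$ equal $\alpha^3$ on $\Omega_k$, equal $y\varepsilon\gamma^3$ when the feature noise lies along $\mathbf v_k$, and vanish otherwise.

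**Lemma 3.** *With probability $1-o(1)$, uniformly over $k$, $m\in\mathcal M_k$, $t\le T$ and training examples,*
$$yf_m(\mathbf x)=(\eta t/\sqrt P)^3\,\Gamma_k(\mathbf x,y)+o(s_T^3).\tag{1}$$
*At time $T$, a fresh example satisfies (1) for all $m$ with probability $1-o(1)$. Moreover, $\boldsymbol\theta_{m,p}^{(T)}=\bar{\boldsymbol\theta}_p+\vartheta(\mathbf c_k+o(1))$ in Euclidean norm, where $\bar{\boldsymbol\theta}_p$ and $\vartheta>0$ do not depend on $m$ or $k$.*

*Proof.* With probability $1-o(1)$, all training noise patches have norm $O(1)$. Their inner products are $\widetilde O(d^{-1/2})$ with the signals and at most $L\sigma$ with the initial weights. A standard Gaussian $d\times n$ matrix has operator norm $O(\sqrt n+\sqrt d)$ with probability $1-o(1)$ (Vershynin 2018, Theorem 4.4.5). So the noise patches in each position form a matrix of norm $O(\sqrt{n/d})$.

Let $r=\eta t+L\sigma$. Steps have length at most $\eta$, so $|f_m(\mathbf x_i)|=\widetilde O(r^3)$. Assume inductively that $\|\boldsymbol\theta_{m,p}\|_2\le1/M$. Assume also that all $b$-coordinates, and all inner products of weights with training noise, are at most $2L\sigma$ in absolute value.

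*The router stays nearly uniform.* Define
$$\psi_{m,i}=2M^2\,\mathbb 1(m_i=m)\,\pi_m(\mathbf x_i)\,\lambda\big(y_i\pi_m(\mathbf x_i)f_m(\mathbf x_i)\big).$$
Given the past, these variables are independent over $i$, are bounded by $O(M)$, and have means $O(1)$ by Lemma 7(a). Bernstein's inequality gives $\sum_i\psi_{m,i}=O(n)$ for all $m$ and $t$. The router update is
$$\Delta\boldsymbol\theta_{m,p}=\frac{\eta_r}{2M^2n}\sum_i\Big[\psi_{m,i}y_if_m(\mathbf x_i)-\pi_m(\mathbf x_i)\sum_l\psi_{l,i}y_if_l(\mathbf x_i)\Big]\mathbf x_i^{(p)}.\tag{2}$$
Thus $\|\boldsymbol\theta_{m,p}\|_2=\widetilde O(r^4)=o(1/M)$, and the means of the $\psi_{m,i}$ are in fact $1\pm\widetilde O(Mr^4+r^3)$.

Note that $\sqrt{M/d}\le\sigma^{1.1}$. We need $\psi$-weighted sample averages of only $O(1)$ bounded functions of the cluster indices, signs, amplitudes and positions. By Bernstein's inequality, each is within
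$$\zeta=\widetilde O(Mr^4+r^3+\sigma^{1.1})$$
of the function's population mean. Since $\|\psi_m\|_2=O(\sqrt{nM})$, any $\psi$-weighted average of noise patches with bounded coefficients has norm $O(\sigma^{1.1})$.

*The experts follow a power iteration.* By the preceding estimates, the negative gradient in $\mathbf w_{m,j,p}$ is a common positive multiple of
$$\sum_k(1\pm\zeta)\,a_{m,j,k,p}^2\,\mathbf v_k+(\text{a vector of norm at most }\zeta\sigma^2),$$
after enlarging $\zeta$ by logarithmic factors. Let $\delta=\delta_t$ be the multiplier that gives this step length $\eta$.

The sum of the expert's $a$-coordinates grows by at least $\eta/2$ per step, and the largest is at least $2\sigma$. So the largest is at least $r/\widetilde O(1)$, and $\delta=\widetilde O(\eta/r^2)$. Consequently
$$\sum_{t<T}\delta\zeta=\widetilde O(Ms_T^3+s_T^2+\sigma^{0.1})\le\sigma^{\nu/2}/s_T .$$
The remainder vectors therefore move the weights by $o(\sigma)$ in total. The signal terms change inner products with noise by $\widetilde O(s_Td^{-1/2})=o(\sigma)$. This closes the induction.

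*One coordinate wins.* Let $u_p$ be the copy in patch $p$ of the initially largest coordinate $u_0$. It obeys $u_p^+=u_p+\delta(1\pm2\zeta)u_p^2$. Lemma 8(a) gives $|1/u_p-1/u_{p'}|=o(1/s_T)$, so $u_p/u_{p'}=1+o(1)$.

Let $v_0=u_0-\sigma/(ML^4)$ and $v^+=v+\delta(1+2\zeta)v^2$. By induction, every other $a$-coordinate lies in $[-2L\sigma,v]$. For negative coordinates this uses $\delta(1+\zeta)|a|<1$, which holds because $\eta\le u_0/2$. Since $1/v_0-1/u_0\ge\sigma^{-\nu}/(L^6s_T)$, Lemma 8(b) gives $v\le6L^6\sigma^\nu s_T$.

Once $\eta t\ge\sigma^{\nu/2}s_T$, the $u_p$ exceed all other coordinates by a polynomial factor, and so $\Delta u_p=(1+o(1))\eta/\sqrt P$. Hence $u_p=\eta t/\sqrt P+o(s_T)$ for all $t\le T$, which proves (1). Each weight vector has norm $O(\sigma\sqrt d)$. Its inner products with fresh noise are therefore $\widetilde O(\sigma)$ with probability $1-o(1)$, simultaneously for all weights.

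*The router points to the centers.* Substitute (1) into (2), and use
$$\mathbb E[\Gamma_k\mathbf x^{(p)}]=\frac{\mathbb E[\alpha^3]\,\mathbb E[\beta]}{KP}\,\mathbf c_k .$$
Because $\pi_m=(1+o(1))/M$, the second term of (2) is independent of $m$ up to $o(\eta s_T^3)$. Summing over $t$ gives the last claim, with $\vartheta=\Theta(s_T^4)$. □

### Router Learning Stage

This subsection is in the setting of Theorem 2, on the events of Lemmas 1 and 2. We study the *population iteration*, in which gradients are averaged over the distribution and the perturbations before being normalized. The proof of Theorem 2 transfers the conclusions to finite samples.

**The iteration.** By symmetry, all patches keep equal parameters. An example matters only through its type $z=(k,y,\varepsilon)$. Write $\bar k=3-k$ and $-z=(k,-y,-\varepsilon)$. With $A_{m,k}=\sum_ja_{m,j,k}^3$ and $B_{m,k}=\sum_jb_{m,j,k}^3$, the margin $yf_m$ is
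$$R_m(z)=A_{m,k}+y\varepsilon\gamma^3A_{m,\bar k}+y\beta^3B_{m,k}.$$
The score vector is $h(z)=g_k+e(z)$, where
$$g_{m,k}=\beta\langle\boldsymbol\theta_m,\mathbf c_k\rangle,\qquad e_m(z)=\langle\boldsymbol\theta_m,y\mathbf v_k+\varepsilon\gamma\mathbf v_{\bar k}\rangle .$$
Let $E=\max_z\|e(z)\|_1$. With $Q,\pi$ evaluated at $h(z)$ and $\mathbf 1_l$ the $l$-th basis vector, put
$$D(z)=\sum_lQ_l\,\varphi(\pi_lR_l(z))\,(\mathbf 1_l-\pi),\qquad \psi_m(z)=Q_m\pi_m\lambda(\pi_mR_m(z)).$$
The router update gives, in any norm,
$$\Delta g_k=\kappa\operatorname*{avg}_{y,\varepsilon}D(k,y,\varepsilon),\qquad \|\Delta e(z)\|\le2\kappa(\gamma/\beta)^2\max_{z'}\|D(z')-D(-z')\|.\tag{3}$$
In particular, the entries of $g_k$ sum to zero.

For one expert, let $S_k$, $U_k$ and $Y_k$ be the sums of $\psi$, $y\varepsilon\psi$ and $y\psi$ over the four types of cluster $k$. Put $X_k=S_k+\gamma^3U_{\bar k}$. Then $(\Delta a,\Delta b)$ is the vector of length $\bar\eta$ in the direction
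$$\big(X_k\,a_{j,k}^2,\ \ \beta^3Y_k\,b_{j,k}^2\big)_{j,k}.$$

**Times and constants.** Put $s=\bar\eta t$, $r=s+L\sigma$ and $\tau=(r/s_*)^4$. Then
$$\|a_m\|_2\le r,\qquad |A_{m,k}|\le r^3,\qquad \Delta\tau=(1+o(1))\kappa r^3/M .$$
Let $t_1,t_2,t_3,t_4$ be the first times at which, respectively,
$$s\ge\sigma^{0.4},\qquad \tau\ge q^4,\qquad \tau\ge c_*\log M,\qquad \tau\ge C_*\log M .$$
Below, $C$ and $c$ denote positive constants independent of $\beta,\gamma,\nu,c_*,C_*$. We choose the remaining constants in this order:

1. $C_*$ is large enough for Step 3 below.
2. $c_*<1$ is small enough that every factor $e^{C\tau}$ below is at most $q^{-1/2}$ for $t\le t_3$.
3. $\gamma=16(C_*/c_*)^{1/4}$.
4. $\beta$ is large in terms of $\gamma$.

We have $\sigma^{-0.8}\le M\le\sigma^{-0.834}$ and $q\ge\sigma^{1/96}$. For $t\le t_4$ we have $r=\widetilde O(\sigma^{0.2})$ and $\kappa r^3\le\sigma^{0.2}$. For $t\ge t_2$ we have $s\ge\sigma^{0.22}$.

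**The reduced drift.** The *deficit* of expert $l$ in cluster $k$ is $G_{l,k}=\max_jg_{j,k}-g_{l,k}$. Let $G_k$ be the difference between the two largest entries of $g_k$. With $\pi^*$ the largest entry of $\pi(g_k)$, put
$$\omega_k=\pi^*(1-\pi^*),\qquad \Lambda_k=\log\frac{\pi^*}{1-\pi^*}.$$
Let $D^0(z)$ be $D(z)$ with $e$ and $B$ set to zero, so that $D^0(z)=D^0(-z)$. Let $\bar D$ be its average over cluster $k$. With $Q,\pi$ now evaluated at $g_k$,
$$\bar D_l=\pi_l\Big(V_l-\sum_j\pi_jV_j\Big),\qquad V_l=\frac{Q_l}{\pi_l}\operatorname*{avg}_{\varepsilon}\varphi\big(\pi_l(A_{l,k}+\varepsilon\gamma^3A_{l,\bar k})\big).\tag{4}$$
For $t\le t_4$ we have $V_l=Q_l\big(A_{l,k}/2\pm\widetilde O(\pi_lr^6)\big)$, so $|V_l|\le Q_lr^3$. If also $E$ and all $B_{l,k}$ are $o(1)$, then
$$\|\bar D\|_1\le C\omega_kr^3,\qquad\|D(z)-D^0(z)\|_1\le C\omega_k\big(\gamma^3r^3E+\beta^3\max_l|B_{l,k}|\big).\tag{5}$$
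To see (5), note that adding $e$ changes $Q$ by at most $2E$ in $\ell_1$. It changes each $\pi_l$ and each $1-\pi_l$ by a relative amount $O(E)$. If $G_k<2$, these facts give (5) with $\pi^*$ in place of $\omega_k$, and $\pi^*\le9\omega_k$. If $G_k\ge2$, only the top expert $m$ is selected, and $\|\mathbf 1_m-\pi\|_1=2(1-\pi^*)$.

**Proposition 4.** *For all $t\le t_4$ and both $k$:*

*(i) $E\le\sigma^{2.3}$.*

*(ii) Every expert has $\|b_m\|_2\le2L\sigma$ and $\max_ja_{m,j,k}\ge\sigma$.*

*(iii) If $t\ge t_0$, the leader $m_k$ has a coordinate $u$ in cluster $k$ with*
$$u\ge\max\{s,\max_{l\ne m_k}\|a_{l,\cdot,k}\|_3\}+\sigma/(4L^3).$$
*Its other $a$-coordinates have Euclidean norm at most $12L^6\sigma$.*

*(iv) From $t_1$ on, $m_k$ has the largest entry of $g_k$, $G_k\ge\sigma^{2.21}$, and all deficits are nondecreasing.*

*Finally, $\frac34\log M\le\Lambda_k\le2\log M$ at time $t_4$.*

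*Proof.* We assume (i)–(iv) up to the current time and derive them at the next. All sums run over the steps taken so far. By (i), (ii) and (5),
$$\Delta g_k=\kappa(\bar D+\mathrm{err}),\qquad\|\mathrm{err}\|_1\le\omega_k\sigma^{2.8}.$$

**Step 1: the scores are small until $t_3$.** As long as $\|g_k\|_\infty\le1/8$, all $\pi_l$ and $\omega_k$ are $\Theta(1/M)$. The errors then accumulate to $\widetilde O(Ms\,\sigma^{2.8})\le\sigma^{1.3}/M$. Lemma 7(b) gives $\kappa|\bar D_l|\le C(1/M+(g_{l,k})_+)\Delta\tau$. With (5) and Grönwall's inequality, this yields for $t\le t_3$
$$M\|g_k\|_\infty\le Ce^{C\tau}(\tau+\sigma^{1.3}),\qquad\|g_k\|_1+M\max_l(-g_{l,k})\le C(\tau+\sigma^{1.3}).\tag{6}$$
So $\|g_k\|_\infty=o(1)$, and Lemma 7(b),(e) give $\sigma^{0.01}\le MQ_l(g_k)\le\sigma^{-0.01}$.

By Lemma 7(d), $\psi_l(z)$ equals $\frac12Q_l(g_k)\pi_l(g_k)$ up to relative error $\widetilde O(ME+r^3/M)\le\sigma^{1.39}$. Therefore, for every expert $l$ and $t\le t_3$,
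$$X_k=2Q_l(g_k)\pi_l(g_k)(1\pm\sigma^{1.3}),\qquad\beta^3|Y_k|\le\sigma^{1.3}X_k .\tag{7}$$
In particular $\|\Delta b\|_2=\widetilde O(\eta\sigma^{1.3})$, all $a$-coordinates increase, and negative ones stay negative. For $t\le t_2$, each expert obeys
$$a^+=a+\delta(1\pm\zeta)a^2,\qquad\zeta=C(\tau+\sigma^{1.3}),\qquad\sum_{t<t_2}\delta\zeta=\widetilde O(q^3/s_*).\tag{8}$$
Here $\delta=\widetilde O(\eta/r^2)$, by the argument in Lemma 3.

**Step 2: the leader's advantage grows, which proves (iv).** Write $m=m_k$ and let $l\ne m$. For $t\le t_1$ we have $\tau\le\sigma^{0.76}$, so (4) and (6) give
$$\bar D_m-\bar D_l=\big(A_{m,k}-A_{l,k}\pm C\sigma^{0.76}r^3\big)/(2M^2).$$
By (iii), $A_{m,k}-A_{l,k}\ge cs^2\sigma/L^3-\widetilde O(\sigma^3)$ from $t_0$ on. Earlier steps contribute $\widetilde O(\sigma^4)$ to the score difference. Summing with $\kappa/M^2=\Theta(\eta)$, and including the errors, we obtain at $t_1$
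$$g_{m,k}-g_{l,k}\ge\sigma^{2.2}/\widetilde O(1)-\widetilde O(\sigma^{2.36})\ge\sigma^{2.21}.$$

Now let $t\ge t_1$, and put $A'=(u-\sigma/(4L^3))^3\ge s^3$. Concavity and monotonicity of $\varphi$ give $V_l\le Q_l\lambda(\pi_lA')A'$. The leader has $A_{m,k}-\gamma^3|A_{m,\bar k}|\ge A'+cs^2\sigma/L^3$ and $Q_m\ge1/M$. Hence $V_m\ge Q_m\lambda(\pi_mA')A'+\sigma^{2.7}$.

Lemma 7(c) gives $Q_l(\pi_m-\pi_l)\le Q_m\min(G_{l,k},1)\le Q_m-Q_l$. Since $\lambda$ is $\frac14$-Lipschitz and $A'=o(1)$, it follows that
$$V_m-V_l\ge\tfrac14r^3(Q_m-Q_l)+\sigma^{2.7}.$$
Next, (4) gives
$$\bar D_m-\bar D_l=(\pi_m-\pi_l)\sum_{j\ne m}\pi_j(V_m-V_j)+\pi_l(V_m-V_l).$$
The coefficients on the right are nonnegative and sum to at least $\omega_k$. So the term $\sigma^{2.7}$ absorbs the error, and Lemma 7(c) yields
$$\Delta G_{l,k}\ge\tfrac14\kappa r^3\max\big\{\omega_k\min(G_k,1),\ \pi_lQ_m\min(G_{l,k},1)\big\}.\tag{9}$$

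**Step 3: collapse.** We show that
$$\sum\kappa\omega_kr^3\le C\log M,\qquad\sum\kappa\omega_k\le\sigma^{-0.63}.\tag{10}$$
Steps before $t_1$ contribute $o(1)$ to the first sum. While $G_k<2$, (9) multiplies $G_k$ by at least $1+\kappa\omega_kr^3/8$ per step. Since $G_k\ge\sigma^{2.21}$ at $t_1$, these steps contribute at most $C\log M$.

Once $G_k\ge2$, (9) gives $\Delta\Lambda_k\ge\kappa\omega_kr^3/4$. We always have $\Lambda_k\ge-\log M$. After $t_1$, (5) gives $\Delta\Lambda_k\le C\kappa\omega_kr^3$, and $\omega_k\le e^{-\Lambda_k}$. So $\Delta e^{\Lambda_k}\le C\kappa r^3$, and $e^{\Lambda_k}\le1+CM\tau\le M^2$. This proves the first bound in (10).

For the second, use $\omega_k\le C/M$ while $\tau\le1$, and $r\ge s_*$ afterwards. The sum is $\widetilde O(M^{3/4})$. In particular, the errors in $g_k$ total at most $\sigma^{2.17}$.

While $\Lambda_k\le\frac34\log M$ we have $\omega_k\ge c/M$, and so the first sum in (10) is at least $c\tau-o(1)$. For $C_*$ large, this forces $\Lambda_k\ge\frac34\log M$ by time $t_4$.

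**Step 4: proof of (i).** By (3) and (5),
$$\Delta E\le\kappa(\omega_1+\omega_2)\big(C\gamma^5\beta^{-2}r^3E+\widetilde O(\sigma^3)\big).$$
By (10), $E\le M^{C\gamma^5/\beta^2}\widetilde O(\sigma^{2.37})$. This is at most $\sigma^{2.3}$ for $\beta$ large.

**Step 5: proof of (iii).** Up to $t_0$, (8) is an Euler scheme for the flow $\bar a$, with error $O(\eta/\sigma)+\widetilde O(\sigma^{1.3})=O(\sigma^{1/4})$ per unit time. Let $\bar u$ be the largest coordinate of the flow. Within distance $\sigma^{1.1}$ of the flow, the vector field has Lipschitz constant at most
$$4\|\bar a\|_\infty/\|\bar a^{\circ2}\|_2\le O(\sqrt L)\,\tfrac d{ds}\log\bar u .$$
Errors are therefore amplified by $e^{O(\sqrt L\log L)}=\sigma^{-o(1)}$. At time $t_0$, every $a_l$ is within $\sigma^{1.2}$ of $\bar a_l(s_0)$.

The leader $m=m_k$ then has $\|a_{m,\cdot,k}\|_3\ge s_0$ and $\|a_m\|_2\le s_0+L\sigma$. So one coordinate in cluster $k$ satisfies $u\ge s_0-2L\sigma$, and the remaining $a$-coordinates have norm at most $3L^6\sigma$. It follows that $\|a_{m,\cdot,k}\|_3-u\le C\sigma/L^4$. Lemma 2(c) now gives (iii) at $t_0$, with the larger margin $\sigma/(2L^3)$.

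We next show that the leader satisfies
$$|X_{\bar k}|,\ \beta^3|Y_1|,\ \beta^3|Y_2|\le\Phi X_k,$$
with $\Phi=2$ before $t_1$ and $\Phi=\widetilde O(1)$ afterwards. The first case follows from (6) and (7).

After $t_1$, the leader has $\psi_m\ge c/M^2$ on its own cluster, by (iv). On the other cluster, $\psi_m=0$ once $G_{\bar k}\ge2$. Before then, in that cluster, concavity gives $V_m\le\widetilde O(\sigma^3)$. As long as $g_{m,\bar k}\le1$, this implies
$$\bar D_m\le(3/M)\big(\widetilde O(\sigma^3)+9\omega_{\bar k}r^3\big).$$
By (10), $g_{m,\bar k}\le\widetilde O(1/M)$. By Lemma 7(a),(b), the four values of $\psi_m$ on cluster $\bar k$ are $\widetilde O(M^{-2})$ and differ by $o(M^{-2})$. Hence $X_k\ge S_k/2$, and the claim follows.

Apply Lemma 9 on $[t_0,t_1]$ and again after $t_1$. The other coordinates keep norm at most $12L^6\sigma$. Therefore $\bar\eta-\Delta u\le C\bar\eta\,\Phi^2(L^6\sigma/s)^4$, and these losses sum to at most $C\sigma/L^9$. Both $s$ and $\|a_{l,\cdot,k}\|_3$ grow by at most $\bar\eta$ per step. This proves (iii).

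**Step 6: proof of (ii).** The data reaching an expert can be badly unbalanced when its deficit is close to $1$. We show that this happens in at most two steps.

While $G_k<2$, (5) and (10) give $\|g_k\|_1\le C\log M$. In the same period, a nonpositive entry of $g_k$ has $\bar D_l\ge-C\omega_kr^3/M$, and single steps are $o(1)$. So all entries stay above $-1/4$.

Suppose $\frac12\le G_{l,k}<2$. Then $t>t_3$ and $g_{m_k,k}\ge1/4$. Thus $Q_{m_k}\ge c/\log M$ by Lemma 7(c), and $\pi_l\ge c/M$. Now (9) gives
$$\Delta G_{l,k}\ge\frac{c\,\bar\eta}{s_*\log M}\ge\iota:=\eta\sigma^{-0.19}\ge\sigma^{1.31}.\tag{11}$$

Call a step *irregular* for expert $l$ if $|G_{l,k}-1|<\iota/3$ for some $k$. By (11) and (iv), each expert has at most two irregular steps.

If $G_{l,k}\ge1+\iota/3$, then $\psi_l=0$ on cluster $k$, by (i). If $\rho_k:=1-G_{l,k}\ge\iota/3$, then Lemma 7(d) gives
$$\psi_l(z)=Q_l\pi_l\,\lambda\big(\pi_l(A_{l,k}+y\varepsilon\gamma^3A_{l,\bar k})\big)(1\pm\xi),$$
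with $Q,\pi$ evaluated at $g_k$. Here $\xi$ is the largest value of $CM\sigma^{2.3}/\rho_k$ over such clusters, so $\xi\le\sigma^{0.15}$. By (11), the values of $\rho_k$ below $1/2$ are spaced at least $\iota$ apart. Therefore
$$\sum\eta\xi\le CM\sigma^{2.3}\big(\eta t_4+(\eta/\iota)\log(1/\iota)\big)\le\sigma^{1.6}.$$
Since $\log\lambda$ is decreasing and $1$-Lipschitz, such a cluster satisfies
$$|Y_k|\le C\xi S_k,\qquad|U_k|=o(S_k),\qquad U_k\ge-C\big(\xi+\gamma^3(A_{l,\bar k})_+\big)S_k.\tag{12}$$

Consider a regular step, and let $\hat a_k=\max_ja_{l,j,k}\ge\sigma$. The cluster with the larger $S_k$ has $X_k\ge S_k/2$. So $\|\Delta b_l\|_2=\widetilde O(\eta\xi)$, and $b_l$ moves by $\widetilde O(\sigma^{1.6})+2\eta=o(\sigma)$ in total. If $X_k<0$, then $S_k<S_{\bar k}$. In every case, therefore,
$$\Delta a_{l,j,k}\ge-C\gamma^3\eta\,\big(\xi+\gamma^3(A_{l,k})_+\big)\,a_{l,j,k}^2/\hat a_{\bar k}^2 .\tag{13}$$
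Whenever $\hat a_k\le2\sigma$ we have $(A_{l,k})_+\le8J\sigma^3$. So $\hat a_k$, which starts at $2\sigma$ or more, never falls below $2\sigma-\widetilde O(\sigma^{1.6})-3\eta\ge\sigma$. □

**Lemma 5.** *Every tied expert $m$ has $R_m(z)<0$ for all $t\le t_4$ and all types with $y\varepsilon=-1$. For $t_3\le t\le t_4$, these margins are at most $-s_*^3$.*

*Proof.* We first show that the two clusters have nearly mirror-image scores until $t_3$. We then deduce that the tie survives.

*Clean experts.* By (8) and Lemma 8(b), the non-leading coordinates of a clean expert are $\widetilde O(\sigma^{1/2})$ until $t_2$. Lemma 9 with $\Phi=\sigma^{-0.03}$ extends this to $t_3$. These coordinates are monotone and each step has length $\bar\eta$, so the leading coordinate is $s\pm\widetilde O(\sigma^{1/2})$. Thus on $[t_2,t_3]$, a clean $l\in\mathcal M_k$ has
$$A_{l,k}=(1\pm\sigma^{1/4})r^3,\qquad|A_{l,\bar k}|\le\sigma^{1/4}r^3 .$$

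*Symmetry of the scores.* Let $Z=\sigma^{0.2}+\sum_l|g_{l,1}-g_{l',2}|$, with the involution of Lemma 2(a). Use that lemma, Lemma 7(a), and $Q_l\le\sigma^{-0.01}/M$. With superscripts marking the cluster, we obtain on $[t_2,t_3]$
$$\sum_l\big|\pi_l^{(1)}V_l^{(1)}-\pi_{l'}^{(2)}V_{l'}^{(2)}\big|\le Cr^3Z/M .\tag{14}$$
On this interval $\kappa\|\mathrm{err}\|_1\le\sigma\Delta\tau/M$. Hence $\Delta Z\le CZ\Delta\tau$, and (6) at time $t_2$ gives $Z\le Cq^4e^{C\tau}$.

*The tie survives until $t_3$.* Put $u=a_{m,1,1}$ and $v=a_{m,1,2}$, and define
$$H=|1/u-1/v|,\qquad\chi=M|g_{m,1}-g_{m,2}|,\qquad\hat r=r/s_*,$$
$$\Psi=(1+\hat r)s_*H+(1+\hat r^{-2})\chi .$$
Until $t_2$, (8) and Lemma 8(a) give $H=\widetilde O(q^3/s_*)$, and (6) gives $\chi\le Cq^4$. So $\Psi\le Cq^2$ at $t_2$. We prove by induction that $\Psi\le q$ on $[t_2,t_3]$.

Under this hypothesis, $|u/v-1|\le rH=o(1)$. Since $m'=m$, (7) and Lemma 7(d) give
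$$X_1/X_2=1\pm C(\chi+Z)=1+o(1).$$
Lemma 9 with $\Phi=2$, applied from time $0$, shows that every other coordinate varies in total by at most its initial size. Their cubes sum to $O(J\sigma^3)=o(u^3)$. Consequently
$$A_{m,1},A_{m,2}=(1+o(1))u^3,\qquad B_{m,k}=o(u^3).\tag{15}$$
Moreover $u+v\ge s-\widetilde O(\sigma)$ and $u^2+v^2\le r^2$. Thus $r/3\le u,v\le3r/4$ after $t_2$.

We also need $Q_m(g_k)\le6/M$. Take a clean $l\in\mathcal M_k$, and suppose $|g_{m,k}-g_{l,k}|\le q/M$. Lemma 7(d), applied to the transposed scores, gives $Q_m=(1+o(1))Q_l$. Since $A_{m,k}\le r^3/2$,
$$\pi_mV_m-\pi_lV_l\le-c\sigma^{0.01}r^3/M^2 .$$
This dominates both the error and the remaining term of (4), which contributes $O(r^3/M^3)$ to the difference. So $g_{m,k}-g_{l,k}$ decreases. This difference is $O(q^4/M)$ at $t_2$ and moves by $o(q/M)$ per step, so it never exceeds $q/M$. Therefore $Q_m\le2Q_l$ for at least $M/3$ experts $l$, which gives $Q_m\le6/M$.

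Now (4), (14) and Lemma 7(d) give the first inequality below. Lemma 8(a), with $\delta\le C\bar\eta/r^2$, gives the second:
$$\Delta\chi\le C(\chi+\hat rs_*H+Z)\Delta\tau,\qquad s_*\Delta H\le C\hat r^{-2}(\chi+Z)\Delta\hat r .$$
Since $\Delta\tau\le C\hat r^3\Delta\hat r$, they combine to give
$$\Delta\Psi\le C\big(\Psi+(1+\hat r^{-2})Z\big)(\Delta\hat r+\Delta\tau).$$
We have $q\le\hat r\le1+\tau$, so Grönwall's inequality yields $\Psi\le Cq^2e^{C\tau}\le q$. This closes the induction. Hence (15) holds for all $t\le t_3$, and the margins in question are negative because $\gamma\ge2$.

*Too little time remains after $t_3$.* Let $r_3,r_4$ be the values of $r$ at $t_3,t_4$. Our choice of $\gamma$ gives $\gamma\ge8r_4/r_3$. As long as $u,v\ge r_3/4$, (13) shows that each $a$-coordinate loses at most $\widetilde O(\sigma^{1.6}+r_4^4)+2\eta\le\sigma^{0.7}$ in total. So this condition persists, and
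$$(r_3/4)^3\le A_{m,k}\le r_4^3\qquad\text{on }[t_3,t_4].$$
For $y\varepsilon=-1$ we conclude that $R_m(z)\le r_4^3-8r_4^3+\widetilde O(\sigma^3)\le-s_*^3$. □

**Lemma 6.** *For all $t\ge t_4$ and every type $z$ of cluster $k$, the score of $m_k$ exceeds all others by more than $1$, and $R_{m_k}(z)>0$.*

*Proof.* Assume inductively that $\|e(z)\|_\infty\le0.1\log M$ and $\Lambda_k\ge\frac34\log M$. Every deficit other than the leader's is at least $\Lambda_k$, which gives the first claim.

Each leader then sees only its own cluster, so Lemma 9 applies with $\Phi=\beta^3+\gamma^3$. Its small coordinates stay $\widetilde O(\sigma)$, its large coordinate is at least $s/2$, and $R_{m_k}(z)\ge s^3/10$.

Thus $D(z)$ is a positive multiple of $\mathbf 1_{m_k}-\pi$. Writing $j_k=\Delta g_{m_k,k}>0$, we obtain from (3)
$$j_k\le\Delta\Lambda_k\le2j_k,\qquad\|\Delta e(z)\|_\infty\le C(\gamma/\beta)^2(j_1+j_2).$$
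Since $\varphi(x)\le e^{-x/2}$ for $x\ge0$,
$$j_k\le\kappa M^{0.2}e^{-\Lambda_k}e^{-s^3/40}.$$
This is at most $1$, because $\kappa=O(M^{1/2})$. So the increments of $e^{\Lambda_k}$ sum to $O(\kappa M^{0.2}/\eta)=O(M^{2.2})$. Hence $\Lambda_k\le3\log M$ and $\sum_tj_k\le3\log M$. Finally,
$$\|e(z)\|_\infty\le o(1)+C(\gamma/\beta)^2\log M,$$
which closes the induction for $\beta$ large. □

### Generalization Results

*Proof of Theorem 1.* The sets $\mathcal M_k$ are nonempty by Lemma 1. Let $(\mathbf x,y)\in\Omega_k$ be a training example, or a fresh example outside an event of probability $o(1)$. By (1), every expert in $\mathcal M_k$ classifies it correctly at time $T$. Lemma 3 also gives
$$h_m(\mathbf x)=\sum_p\langle\bar{\boldsymbol\theta}_p,\mathbf x^{(p)}\rangle+\vartheta\big(\beta\,\mathbb 1(m\in\mathcal M_k)+o(1)\big).$$
So the largest score belongs to an expert in $\mathcal M_k$. All three conclusions follow. □

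*Proof of Theorem 2.* Lemmas 2(b), 5 and 6 give both conclusions for the population iteration, since only the leaders move after $t_4=O(\eta^{-1}(\log M/M)^{1/4})$. It remains to pass to finite $n$. This needs care, because normalization is discontinuous at a zero gradient.

For $l\notin\{m_1,m_2\}$, let $T_l\in(t_3,t_4]$ be the first time at which both deficits of $l$ exceed $1-\iota/3$. For the leaders put $T_l=\infty$. The population iteration has two properties.

- *For $t<T_l$, the gradient of expert $l$ is nonzero.* For the leaders we showed that $X_k>0$. For any other expert, some cluster has $S_k>0$ and $|U_k|=o(S_k)$, by (12). If $X_{\bar k}=0$, then $S_{\bar k}=o(S_k)$, and so $X_k\ge S_k-\gamma^3S_{\bar k}>0$. Proposition 4(ii) supplies a nonzero coordinate in each cluster.
- *For $t>T_l$, expert $l$ trails the top score by strictly more than $1$ on every type.* This follows from (11), Proposition 4(i),(iv), and Lemma 6.

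Fix $d$ and an initialization satisfying Lemmas 1 and 2, and let $n\to\infty$. We claim that, for each $t\le T_{\max}$, the router and all experts with $t\le T_l$ converge in probability to their population values.

Suppose the claim holds at time $t$. With probability tending to one, experts with $t>T_l$ receive no example, so they neither move nor affect any other update. The distribution has only $48$ distinct examples. By the law of large numbers and continuity of $Q$, the fraction of the sample that equals a given example and goes to a given expert converges to its population value. Hence the router gradient converges. The gradients of experts with $t<T_l$ converge to nonzero limits, so their normalized steps converge too. This proves the claim at time $t+1$.

All the strict inequalities for margins and scores up to time $T_l$ therefore hold with probability tending to one. After time $T_l$, a tied expert makes at most one more step. That step changes its margins by $\widetilde O(r^2\eta)=o(s_*^3)$, so by Lemma 5 they stay negative when $y\varepsilon=-1$. These examples make up half of each cluster.

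Finally, apply dominated convergence over the initialization. It gives $n_0(d)$ such that, for every $n\ge n_0(d)$, the failure probability exceeds that of Lemmas 1 and 2 by at most $1/d$. □

## Auxiliary Lemmas

Part (a) of the next lemma replaces the factor $M^2$ in Lemma 1 of Duy et al. by $2$. It rests on the standard sign structure of the Jacobian in additive random utility models.

**Lemma 7.** *Let $h\in\mathbb R^M$ with $M\ge4$.*

*(a) The maps $Q$ and $\pi$ are $2$-Lipschitz in $\ell_1$ and in $\ell_\infty$, and they preserve the order of coordinates.*

*(b) If $\sum_lh_l=0$, then $Q_m\le1/M+2(h_m)_+$ and $\pi_m\le e^{h_m}/M$.*

*(c) Let $h_m$ be the largest entry, $G_l=h_m-h_l$, and $G=\min_{l\ne m}G_l$. For $l\ne m$,*
$$Q_m-Q_l\ge\max\{Q_m\min(G_l,1),\ \min(G,1)\}.$$
*If also $h_m\ge1/4$, then $Q_m\ge1/(64\|h\|_1)$.*

*(d) For any $m$, let $\rho=1-(\max_lh_l-h_m)$. If $\rho\le0$, then $Q_m=0$. If $\rho>0$ and $\|h-h'\|_\infty\le\rho/4$, then*
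$$|\log Q_m(h')-\log Q_m(h)|\le(8/\rho)\big(M|h_m-h'_m|+\|h-h'\|_1\big).$$

*(e) If $\|h\|_\infty\le1/8$, then $MQ_m\ge\exp\big(-2-2\|h\|_1-2M(-h_m)_+\big)$.*

*Proof.* Let $[\,\cdot\,]$ denote clipping to $[0,1]$. Then
$$Q_m=\int_0^1\prod_{l\ne m}[x+h_m-h_l]\,dx .$$

(a) Conditioning on the other perturbations shows that $Q_m$ is $1$-Lipschitz in $h_m$. It is nonincreasing in the other scores. The Jacobian has zero row sums by shift invariance, and zero column sums because $\sum_mQ_m=1$. Its absolute row and column sums are therefore at most $2$. The same holds for $\pi$. Order preservation follows from symmetry and monotonicity.

(b) If $h_m$ is at most the mean of the other scores, the AM–GM inequality bounds the integrand by $x^{M-1}$. Otherwise, lower $h_m$ to that mean. This changes $Q_m$ by at most $Mh_m/(M-1)\le2h_m$. The bound on $\pi_m$ is Jensen's inequality.

(c) The integrand $I(x)$ of $Q_m$ is nondecreasing, and it equals $1$ for $x\ge1-G$. A shift of variable gives $Q_l\le\int_0^{(1-G_l)_+}I$, which proves the first claim. For the second, at most $8\|h\|_1$ experts have score at least $1/8$. One of them wins whenever the perturbation of $m$ exceeds $7/8$, and each wins with probability at most $Q_m$.

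(d) The integrand vanishes for $x<1-\rho$, and so does its derivative in $h_m-h_l$. That derivative is at most the nondecreasing function $\prod_{j\ne l,m}[x+h_m-h_j]$. Its integral is therefore at most twice the integral of this function over $[1-\rho/2,1]$. On that interval the omitted factor is at least $\rho/2$. Hence $0\le\partial\log Q_m/\partial(h_m-h_l)\le4/\rho$. Integrate along the segment from $h$ to $h'$, on which $\rho$ at most halves.

(e) Restrict the integral to $x\ge1-1/M$, and use $1-y\ge e^{-2y}$ for $0\le y\le1/2$. □

**Lemma 8.** *Let positive sequences satisfy $u^+=u+\delta(1\pm\zeta)u^2$ and $v^+=v+\delta(1\pm\zeta)v^2$, where $\delta\ge0$ and $\zeta\le1/10$ may vary with time. Put $H=1/v-1/u$.*

*(a) $|H^+|\le|H|+2\delta\zeta$.*

*(b) Suppose that $\Delta u\le u_0/2$ at every step, that $H_0>0$, and that $H_0\ge12\sum\delta\zeta$. Then $v\le6/H_0$ throughout.*

*Proof.* We have $1/u^+=1/u-\delta/(1+\delta u)\pm\delta\zeta$, and likewise for $v$. Therefore
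$$H^+=(1-\chi)H\pm2\delta\zeta,\qquad\chi=\frac{\delta u}{1+\delta u}\cdot\frac{\delta v}{1+\delta v}\in[0,1).$$
This proves (a).

While $H\ge0$, we have $\chi\le1.24(\Delta u/u^+)^2\le0.62\,u_0(1/u-1/u^+)$. So $\sum\chi\le0.62$ and $\prod(1-\chi)\ge1/3$. By induction, $1/v\ge H\ge H_0/3-2\sum\delta\zeta\ge H_0/6$. □

**Lemma 9.** *Suppose that $0<u\le u^+\le2u$ and $|\Delta v|\le\Phi(v/u)^2\Delta u$ at every step, and that $|v_0|\le u_0/(8\Phi)$. Then $\sum|\Delta v|\le|v_0|$.*

*Proof.* We have $\sum\Delta u/u^2\le2\sum(1/u-1/u^+)\le2/u_0$. As long as $|v|\le2|v_0|$, this gives $\sum|\Delta v|\le8\Phi v_0^2/u_0\le|v_0|$. So the condition $|v|\le2|v_0|$ persists. □
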